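# Shortest Path Routing with an Unknown Set of Attacked Links: Optimal Regret in the Mixed Adversarial and Stochastic Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online shortest path routing (SPR) with link-level feedback in an acyclic network with $n$ links and paths of at most $k$ links. An attacker controls an unknown set of $a$ links, and the other links are stochastic and uncorrelated. For this mixed regime, Zhou, Cheng and Wu stated a regret bound with leading term $O(a\sqrt{nT\ln n})$. Later best-of-both-worlds algorithms guarantee $O(\sqrt{knT})$. We give an algorithm whose regret is $O(\sqrt{kaT})$ plus a term independent of $T$, for almost every choice of the benign link means. The leading term contains neither the network size nor a logarithm, and we prove that it is optimal up to a universal constant. The algorithm does not know the regime, the attacked set, the gaps or the horizon. It also has regret $O(\sqrt{knT})$ in the adversarial regime and $O(\ln T)$ in the stochastic regime, and it tolerates contamination.

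**Keywords:** shortest path routing, online learning, jamming, stochastic and adversarial semi-bandits

## I. Introduction

A source that routes packets through a network has to learn the link weights from the paths it uses. If the weights are stochastic, its regret over $T$ time slots can be logarithmic in $T$. If an adversary chooses all of them, the optimal regret is of order $\sqrt{knT}$. A real attack usually lies between these cases: a jammer or a compromised router affects a few links for a long time, and the rest of the network behaves normally.

Zhou, Cheng and Wu [1] call this the *mixed adversarial and stochastic regime*. With $a$ attacked links (their $k_a$), their Theorem 5 states the bound

$$O\!\left(\frac{n(k-a)\ln^3T}{\Delta}\right)+nt^*+4a\sqrt{nT\ln n},$$

where $\Delta$ is a gap between link means and $t^*\ge\exp(1/\Delta^2)$. Their bounds for the pure regimes have since been improved to the optimal order. We know of no corresponding result for the mixed regime. A persistent attack amounts to corruption linear in $T$, so corruption-robust bounds still have a $\sqrt T$ term that grows with $n$.

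The mixed regime does not split into a stochastic problem and an adversarial one. By changing one link, the attacker can create a tie between two paths that differ in many benign links. It can also move from one tie to another, so that order $ka^2$ benign links take part. Finally, the source does not know which links fluctuate independently and which fluctuate together.

Our approach rests on two observations. First, for any one attack vector, the nearly optimal paths generically form a subgraph with only $O(a)$ independent cycles. A matrix regularizer pays for this number of cycles instead of the number of links. Second, that regularizer is harmed only by correlated pairs of links, and every such pair contains an attacked link. Our contributions are as follows.

*1)* We prove the regret bound $O(\sqrt{k(a+r)T}+k^2n^3/\Delta^2)$ in the mixed regime. Here $r$ is the largest number of independent cycles that the attacker can create among paths within $\Delta$ of optimal.

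*2)* We show that $r\le a$ for almost all benign means and small enough $\Delta$. For random means, $r<3a$ already holds at an inverse polynomial $\Delta$.

*3)* We prove an $\Omega(\sqrt{kaT})$ lower bound. We also show that this rate is impossible if the benign links may be correlated.

*4)* We show that the same algorithm retains the worst-case optimal orders in the adversarial and stochastic regimes.

Section II discusses related work, and Section III formulates the problem. Section IV gives the algorithm and its guarantees. Section V comments on implementation. Section VI contains the proofs, and Section VII concludes.

## II. Related Work

György et al. [2] studied adversarial SPR with link-level feedback, which is a combinatorial semi-bandit problem. The optimal worst-case orders are $\sqrt{knT}$ in the adversarial setting [3] and $kn\ln T/\Delta_{\min}$ in the stochastic setting [4].

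Algorithms for both settings originate with Bubeck and Slivkins [5] and with Seldin and Slivkins [6], on whose work [1] builds. Using the self-bounding technique of [7], [8], Zimmert, Luo and Wei [9] attained both optimal orders for semi-bandits. Later work added corruption robustness [10], variance-dependent bounds [11], efficient algorithms for matroids [12] and protection of a baseline [13]. Our Theorems 1 and 2 recover known orders. We include them to show that the improvement in the mixed regime does not sacrifice these orders.

The closest model is the semi-adversarial one of Bilodeau, Negrea and Roy [14]. There the loss distribution moves within an unknown convex set, feedback is full, and regret depends on the number of experts that are optimal somewhere in the set. Our bound instead depends on the dimension of the ties at a single point of the set, which can be much smaller. The benefit of independent links is known for purely stochastic semi-bandits [15], [16]. Here we obtain it while some unidentified links are adversarial.

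We borrow several tools:

- the regularizer $-\operatorname{tr}M^{1/2}$ from Allen-Zhu, Liao and Orecchia [17];
- online learning over a semidefinite relaxation from Hazan, Kale and Shalev-Shwartz [18];
- predicted losses from Rakhlin and Sridharan [19].

Our switching rule is related to regret balancing [20] and to the observable regret budgets of [13]. Our test flags both members of a pair, as in the classical matching approximation of vertex cover. Theorem 4(b) is an isolation argument in the spirit of [21], and Theorem 5 uses the lower-bound method of [22].

## III. Problem Formulation

### A. Network Model

The network is a directed acyclic graph with a source, a destination and a set $E$ of $n$ links. Let $\mathcal P\subset\{0,1\}^n$ be the set of source–destination paths, each with at most $k\le n$ links. We assume that every link lies on some path and that no link lies on all paths. Other links do not affect the regret and can be deleted or contracted.

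For a weight vector $v$, the *gap* of a path $x$ is

$$g_v(x)=\langle x,v\rangle-\min_{u\in\mathcal P}\langle u,v\rangle .$$

### B. Problem Description

In slot $t$ the environment chooses $\ell_t\in[0,1]^n$, and the source chooses $X_t\in\mathcal P$. The source pays $\langle X_t,\ell_t\rangle$ and observes $\ell_{t,e}$ for each link $e$ of $X_t$.

Let $\mathcal F_{t-1}$ be the entire history before slot $t$. Given $\mathcal F_{t-1}$, the choices $\ell_t$ and $X_t$ are independent. Write $\bar\ell_t=\mathbb E[\ell_t\mid\mathcal F_{t-1}]$ and $q_t=\mathbb E[X_t\mid\mathcal F_{t-1}]$. As in [1], the regret is

$$R(T)=\max_{u\in\mathcal P}\ \mathbb E\sum_{t=1}^T\langle X_t-u,\ell_t\rangle .$$

Throughout, $O(\cdot)$ hides only universal constants.

### C. The Four Regimes of Network Environments

*1) Adversarial regime.* No further assumption is made.

*2) Stochastic regime.* Here $\bar\ell_t=\mu$ for all $t$, and $\mu$ has a unique shortest path $x^*$. Put $\Delta_e=\min\{g_\mu(x):x\in\mathcal P,\ x_e\ne x_e^*\}$.

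*3) Mixed adversarial and stochastic regime.* There is a fixed unknown set $A$ of $a\ge1$ attacked links. For all $t$ and all distinct $e,f\notin A$,

$$\bar\ell_{t,e}=\mu_e,\qquad \mathbb E[(\ell_{t,e}-\mu_e)(\ell_{t,f}-\mu_f)\mid\mathcal F_{t-1}]=0. \tag{1}$$

Independent stochastic links satisfy (1). The weights on $A$ are arbitrary. They may depend on the whole history and on the current benign weights. If the attacker moves, $A$ consists of all links that it ever attacks.

The mean vectors available to the attacker form the convex set

$$\mathcal U=\{v\in[0,1]^n: v_e=\mu_e\text{ for all }e\notin A\}.$$

Let $S(v,\Delta)$ be the union of the paths with $g_v(x)<\Delta$. The *cycle rank* of a connected subgraph is its number of links minus its number of nodes plus one. It counts the independent undirected cycles. Define

$$r(\Delta)=\max_{v\in\mathcal U}\ \text{cycle rank of }S(v,\Delta).$$

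Without an attack, $r(\Delta)=0$ says that the shortest path is unique and that all other paths have gap at least $\Delta$. So a bound on $r(\Delta)$ generalizes the usual gap condition.

*4) Contaminated stochastic regime.* Take $\mu$, $x^*$ and $\Delta_e$ as in the stochastic regime, but allow $\bar\ell_t\ne\mu$. The contamination level is $C=\mathbb E\sum_{t\le T}\|\bar\ell_t-\mu\|_1$.

## IV. Single-Source Adaptive Optimal SPR

### A. The Routing Algorithm

We alternate between two follow-the-regularized-leader routines. Each receives a budget $B$, computes an observable *charge* $c_t$ in every slot, and returns when its budget is spent. Within a run, $t$ is the time since the run began, and $\hat L_t=\sum_{s\le t}\hat\ell_s$.

The first routine is a variant of the hybrid method of [9]. Let $h(z)=\sqrt z+\sqrt{1-z}-1$.

> **Algorithm 1: BASE($B$).** For $t=1,2,\dots$:
>
> 1. Let $x_t$ minimize $\langle x,\hat L_{t-1}\rangle-6\sqrt t\sum_eh(x_e)$ over $x\in\operatorname{conv}\mathcal P$.
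> 2. Use a random path $X_t$ with mean $x_t$. Set $\hat\ell_{t,e}=X_{t,e}\ell_{t,e}/x_{t,e}$.
> 3. Set $c_t=t^{-1/2}\sum_e\sqrt{\min\{x_{t,e},1-x_{t,e}\}}$. Return if $\sum_{s\le t}c_s\ge B$.

The second routine works with matrices. Let $V$ be the linear span of $\mathcal P$, and let

$$\mathcal M=\{M\succeq0:\ \operatorname{range}M\subseteq V,\ \operatorname{diag}M\in\operatorname{conv}\mathcal P\}.$$

This set is compact and convex, and it contains $uu^\top$ for every path $u$. Given $B\ge k^2n^3$, put

$$\lambda_t=\sqrt{t+8kn^2B},\qquad \omega=B/k,\qquad \theta=B/n^2 .$$

The routine keeps a set $W_t$ of *flagged* links and uses the regularizer

$$\psi_t(M)=-2\lambda_t\operatorname{tr}M^{1/2}+\sum_{e\in W_t}\Big(\omega M_{ee}-2\lambda_t\sqrt{M_{ee}}\Big).$$

> **Algorithm 2: LIFT($B$).** Set $W_0=W_1=\emptyset$, and set $Z_{ef}=0$ for every unordered pair of distinct links. For $t=1,\dots,\lfloor B^2/k\rfloor$:
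>
> 1. Let $m_{t,e}$ be the average of the weights of $e$ observed in this run, or $0$ if there are none.
> 2. Let $M_t$ minimize $\langle\operatorname{diag}M,\hat L_{t-1}+m_t\rangle+\psi_t(M)$ over $\mathcal M$. Put $x_t=\operatorname{diag}M_t$ and $K_{t,ef}=(M_t)_{ef}(M_t^{1/2})_{ef}$.
> 3. Set
> $$c_t=\frac{\operatorname{tr}M_t^{1/2}+\sum_{e\in W_t}\sqrt{x_{t,e}}}{\lambda_t}+|W_t\setminus W_{t-1}|\,\frac{\lambda_t^2}{\omega}.$$
> If $\sum_{s\le t}c_s>B$, return without using the slot.
> 4. With probability $1-1/B$, use a random path with mean $x_t$. Otherwise pick a link uniformly and use a fixed path through it.
> 5. Set $\xi_{t,e}=X_{t,e}(\ell_{t,e}-m_{t,e})/q_{t,e}$ and $\hat\ell_t=m_t+\xi_t$.
> 6. For each pair $e,f\notin W_t$, add $K_{t,ef}\,\xi_{t,e}\xi_{t,f}/\lambda_t$ to $Z_{ef}$.
> 7. Set $W_{t+1}=W_t$. While two links $e,f\notin W_{t+1}$ have $Z_{ef}>\theta$, add both to $W_{t+1}$.

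The trace term controls uncorrelated noise. The statistics $Z_{ef}$ record the cost of correlations, and a flagged link receives a regularizer of its own. The linear term $\omega M_{ee}$ limits the cost of introducing that regularizer during a run.

> **Algorithm 3: MIX-SPR.** For epochs $j=1,2,\dots$, put $B_j=2^{j-1}\sqrt{kn}$. Run BASE($B_j$) from scratch. Then, if $B_j\ge k^2n^3$, run LIFT($B_j$) from scratch.

### B. Performance Results in Different Regimes

Theorems 1–3 concern MIX-SPR and hold for every $T\ge1$.

*1) Adversarial regime.*

**Theorem 1.** In every environment, $R(T)\le256\sqrt{knT}$.

*2) Stochastic and contaminated stochastic regimes.*

**Theorem 2.** Let $\Lambda=\sum_ek(1+\ln T)/\Delta_e$. In the contaminated stochastic regime, $R(T)=O(\Lambda+\sqrt{\Lambda C})$. In particular, $R(T)=O(\Lambda)$ in the stochastic regime.

*3) Mixed adversarial and stochastic regime.* The following is our main result.

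**Theorem 3.** In the mixed regime, for every $\Delta\in(0,1]$,

$$R(T)=O\!\left(\sqrt{k\,(a+r(\Delta))\,T}+\frac{k^2n^3}{\Delta^2}\right).$$

The next theorem shows that $r(\Delta)=O(a)$ is the typical case. The *signed mean* of an undirected cycle is the sum of $\mu_e$ over its forward links minus the sum over its backward links.

**Theorem 4.**

(a) Let $\gamma$ be the smallest absolute signed mean of a cycle of benign links, with $\gamma=\infty$ if there is no such cycle. Then $r(\Delta)\le a$ whenever $0<\Delta\le\gamma/n$. Moreover, $\gamma>0$ for Lebesgue-almost every $\mu$.

(b) Suppose that the means $\mu_e$, $e\in E$, are drawn independently from densities on $[0,1]$ bounded by $\phi$. Let $\epsilon\in(0,1)$ and $\Delta=\epsilon/(200n^3\phi^2)$. With probability at least $1-\epsilon$, every nonempty attacked set $A$ has $r(\Delta)<3|A|$.

In either case Theorem 3 becomes

$$R(T)=O\big(\sqrt{kaT}+k^2n^3/\Delta^2\big).$$

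The leading term is smaller than that of [1] by a factor of order $\sqrt{an\ln n/k}$, and smaller than the $\sqrt{knT}$ guarantee by a factor $\sqrt{n/a}$. The additive term is polynomial in $1/\Delta$ and independent of $T$. Our $\Delta$ measures gaps between paths, however, so it is a different parameter from the link gap in [1].

It matters that $r(\Delta)$ is a maximum over single attack vectors. Suppose that $a/2$ attacked links leave the source and $a/2$ enter the destination. Join each link of the first group to each link of the second by a separate benign route, and give these routes generic, nearly equal means. All $a^2/4$ routes are optimal under some attack, yet $r(\Delta)\le a$ for small $\Delta$.

**Theorem 5.** Let $k\ge2$, $a\ge1$ and $T\ge a+1$, and let the network consist of $a+1$ disjoint paths of $k$ links. For every algorithm there is a mixed environment with $a$ attacked links, independent benign links and $r(1)\le a$ in which

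$$R(T)\ge\sqrt{kaT}/32 .$$

If the benign links of a path may be correlated within a slot, the lower bound becomes $k\sqrt{aT}/46$.

Thus the leading term is optimal in $k$, $a$ and $T$, and the second condition in (1) cannot be dropped.

## V. Implementation

Neither routine enumerates paths. The set $\operatorname{conv}\mathcal P$ is the unit flow polytope. The space $V$ consists of the vectors that conserve flow at every intermediate node. Indeed, adding a large multiple of the sum of all paths to such a vector gives a nonnegative flow, which decomposes into paths. Hence $\mathcal M$ is described by one semidefinite constraint and polynomially many linear constraints.

Each slot therefore requires convex optimization of polynomial size, which the analysis takes to be exact. To sample a path with mean $x$, walk from the source and choose each outgoing link $e$ with probability proportional to $x_e$.

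## VI. Proofs of Regrets in Different Regimes

### A. The Adversarial Regime

We first bound the regret of one run in an arbitrary environment. Let $D$ be the Bregman divergence of the convex function $-2\operatorname{tr}M^{1/2}$.

**Lemma 1.** Let $M\succ0$, $N\succeq0$ and $\lambda>0$. Let $\Xi$ be symmetric with $\Xi\succeq-\frac\lambda2M^{-1/2}$. Then

$$\operatorname{tr}((M-N)\Xi)-\lambda D(N,M)\le\frac2\lambda\operatorname{tr}(\Xi M^{1/2}\Xi M).$$

*Proof.* By scaling, take $\lambda=1$. With $G=M^{-1/2}$,

$$D(N,M)=\operatorname{tr}(GN)-2\operatorname{tr}N^{1/2}+\operatorname{tr}G^{-1}.$$

For $P\succ0$, expanding $\|P^{1/2}N^{1/2}-P^{-1/2}\|_F^2\ge0$ gives $2\operatorname{tr}N^{1/2}-\operatorname{tr}(PN)\le\operatorname{tr}P^{-1}$. Take $P=G+\Xi\succeq G/2$. The left side of the claim is then at most

$$\operatorname{tr}\big(P^{-1}-G^{-1}+G^{-1}\Xi G^{-1}\big)=\operatorname{tr}\big(G^{-1}\Xi P^{-1}\Xi G^{-1}\big).$$

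Now use $P^{-1}\preceq2G^{-1}$. ∎

The next lemma is the standard inequality for regularized leaders with predictions.

**Lemma 2.** Let $z\mapsto x(z)$ be linear on a compact convex set. Let $\psi_t$ be continuous convex functions on that set, with $\psi_0=0$. Suppose that $z_t$ minimizes $\langle x(z),\hat L_{t-1}+m_t\rangle+\psi_t(z)$ and that $\psi_t$ is differentiable at $z_t$. Put $x_t=x(z_t)$ and

$$\mathrm{pen}_t=\psi_{t-1}(z_t)-\psi_t(z_t),\qquad \mathrm{stab}_t=\sup_{z}\big\{\langle x_t-x(z),\hat\ell_t-m_t\rangle-D_{\psi_t}(z,z_t)\big\}.$$

Then for all $z$ and $\tau$,

$$\sum_{t\le\tau}\langle x_t-x(z),\hat\ell_t\rangle\le\psi_\tau(z)+\sum_{t\le\tau}(\mathrm{pen}_t+\mathrm{stab}_t).$$

*Proof.* Let $U_t=\min_z\{\langle x(z),\hat L_t\rangle+\psi_t(z)\}$, so that $U_0=0$. First-order optimality of $z_t$ gives, for every $z$,

$$\begin{aligned}\langle x(z),\hat L_t\rangle+\psi_t(z)&\ge\langle x_t,\hat L_{t-1}+m_t\rangle+\psi_t(z_t)+D_{\psi_t}(z,z_t)+\langle x(z),\hat\ell_t-m_t\rangle\\&\ge U_{t-1}+\langle x_t,\hat\ell_t\rangle-\mathrm{pen}_t-\mathrm{stab}_t .\end{aligned}$$

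Minimize over $z$, sum over $t$, and use $U_\tau\le\langle x(z),\hat L_\tau\rangle+\psi_\tau(z)$. ∎

Both routines meet the differentiability requirement. In LIFT, regard matrices as operators on $V$. The average of $uu^\top$ over all paths is positive definite on $V$. Moving a singular $M$ a fraction $\eta$ toward this average increases $\operatorname{tr}M^{1/2}$ by order $\sqrt\eta$, while the other terms of the objective increase by at most order $\eta$. So $M_t$ is positive definite on $V$, and all $x_{t,e}$ are positive. The same argument gives $0<x_{t,e}<1$ in BASE.

We record some bounds for LIFT. Since $(M^{1/2})_{ee}^2\le M_{ee}$ and $\sum_ex_{t,e}\le k$,

$$\operatorname{tr}M_t^{1/2}\le\sum_e\sqrt{x_{t,e}}\le\sqrt{kn},\qquad |K_{t,ef}|\le(x_{t,e}x_{t,f})^{3/4},\qquad q_{t,e}\ge\max\Big\{\frac{x_{t,e}}2,\frac1{nB}\Big\}. \tag{2}$$

Write the increment of $Z_{ef}$ as $\beta_{t,ef}(\ell_{t,e}-m_{t,e})(\ell_{t,f}-m_{t,f})$. Here $\beta_{t,ef}=K_{t,ef}X_{t,e}X_{t,f}/(q_{t,e}q_{t,f}\lambda_t)$ if both links are unflagged, and $\beta_{t,ef}=0$ otherwise. By (2) and $\lambda_t^2\ge8kn^2B$,

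$$|\beta_{t,ef}|\le\frac{\sqrt8\,X_{t,e}X_{t,f}}{\lambda_t(q_{t,e}q_{t,f})^{1/4}}\le\frac{X_{t,e}X_{t,f}}{\sqrt{kn}}\le1. \tag{3}$$

**Lemma 3.** Fix a path $u$. Consider a run in MIX-SPR with budget $B$, truncated at slot $T$. Given the history at its start, its expected regret against $u$ is at most $14B$ for BASE and at most $18B$ for LIFT.

*Proof.* Whether the run uses a slot is determined before that slot, and $\mathbb E[\hat\ell_t\mid\mathcal F_{t-1}]=\bar\ell_t$. We may therefore take conditional expectations term by term in Lemma 2. We drop the subscript $t$ where convenient.

*BASE.* Take $m_t=0$ and $\lambda=3\sqrt t$, so the regularizer is $-2\lambda\sum_eh(x_e)$. It vanishes at $u$. Since $0\le h(z)\le\sqrt{\min\{z,1-z\}}$, we have $\mathrm{pen}_t\le6c_t$.

For the stability term, apply Lemma 1 in dimension one to each link, discarding one of the two nonnegative divergences that come from $h$.

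- If $x_e\le1/2$, take $M=x_e$ and $\Xi=\hat\ell_e\ge0$. The expected contribution is at most $2\sqrt{x_e}/\lambda$.
- If $x_e>1/2$, take $M=1-x_e$ and $\Xi=-\hat\ell_e$. The lemma applies because $\hat\ell_e\le2\le\frac\lambda2(1-x_e)^{-1/2}$. The expected contribution is at most $2(1-x_e)^{3/2}/(\lambda x_e)\le2\sqrt{1-x_e}/\lambda$.

Thus $\mathbb E[\mathrm{stab}_t\mid\mathcal F_{t-1}]\le c_t$. Each charge is at most $\sqrt{kn}\le B$, so the total charge is at most $2B$. The regret is at most $14B$.

*LIFT.* The exploration in Step 4 costs at most $(B^2/k)(k/B)=B$. Apply Lemma 2 with $z=uu^\top$, for which $\psi_\tau(z)\le k\omega=B$.

Since $\lambda_1^2\le9kn^2B$, we have $\mathrm{pen}_1\le2\lambda_1\sqrt{kn}\le6\sqrt{k^2n^3B}\le6B$. For $t\ge2$, use $\lambda_t-\lambda_{t-1}\le1/\lambda_t$. For each newly flagged link, also use $2\lambda_t\sqrt{x_e}-\omega x_e\le\lambda_t^2/\omega$. This gives $\mathrm{pen}_t\le2c_t$.

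Let $\xi'$ be $\xi$ with its flagged coordinates set to zero. Writing $\operatorname{diag}(\xi')$ as a sum of rank-one matrices and using (2),

$$\big\|M^{1/4}\operatorname{diag}(\xi')M^{1/4}\big\|\le\sum_e|\xi_e|\sqrt{x_e}\le k\sqrt{2nB}\le\lambda/2 .$$

So Lemma 1 applies on $V$, with $\Xi$ the compression of $\operatorname{diag}(\xi')$ to $V$. By the same bound, it applies in dimension one to each flagged link. The divergence of $\psi_t$ is the sum of the corresponding divergences. Therefore

$$\mathrm{stab}_t\le\frac2\lambda\Big(\sum_{e\notin W}K_{ee}\xi_e^2+\sum_{e\in W}x_e^{3/2}\xi_e^2\Big)+\frac2\lambda\sum_{\substack{e,f\notin W\\ e\ne f}}K_{ef}\xi_e\xi_f .$$

We have $\mathbb E[\xi_e^2\mid\mathcal F_{t-1}]\le1/q_e\le2/x_e$ and $K_{ee}=x_e(M^{1/2})_{ee}$. Hence the first term has conditional mean at most $4c_t$.

Summed over the run, the second term equals $4\sum_{\{e,f\}}Z_{ef}$. A statistic $Z_{ef}$ is updated only when it is at most $\theta$. By (3), it never exceeds $\theta+1\le2\theta$. The second term therefore sums to at most $4n^2\theta=4B$.

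The charges of the slots used sum to at most $B$. The total is at most $B+B+6B+2B+4B+4B=18B$. ∎

Let $J$ be the epoch that contains slot $T$. Summing Lemma 3 over the runs that start by slot $T$ gives

$$R(T)\le32\,\mathbb E\sum_{j\le J}B_j\le64\,\mathbb E B_J. \tag{4}$$

*Proof of Theorem 1.* If $J=1$, then $B_J=\sqrt{kn}$. Otherwise the BASE run of epoch $J-1$ spent its budget within $T$ slots, so

$$B_{J-1}\le\sum_{t\le T}\sqrt{kn/t}\le2\sqrt{knT}.$$

In both cases $B_J\le4\sqrt{knT}$. Apply (4). ∎

### B. The Stochastic and Contaminated Stochastic Regimes

*Proof of Theorem 2.* Using global time, put $N_e=\sum_{t\le T}|q_{t,e}-x_e^*|$ and $\Gamma=\sum_{t\le T}\langle q_t-x^*,\mu\rangle$.

A path $x$ differs from $x^*$ in at most $2k$ links, and each of them has $\Delta_e\le g_\mu(x)$. Averaging over paths gives $\sum_e\Delta_eN_e\le2k\Gamma$. Also $\mathbb E\Gamma\le R(T)+C$.

During BASE we have $q_t=x_t$, and $\min\{x_{t,e},1-x_{t,e}\}\le|x_{t,e}-x_e^*|$. If $J\ge2$, apply Cauchy–Schwarz to the charges of the BASE run of epoch $J-1$, first over slots and then over links:

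$$B_{J-1}\le\sum_e\sqrt{(1+\ln T)N_e}\le\sqrt{2\Lambda\Gamma}.$$

Since $\Delta_e\le k$, we also have $B_1\le n\le\Lambda$. By (4) and Jensen's inequality,

$$R(T)\le64\Lambda+128\sqrt{2\Lambda(R(T)+C)} .$$

Solving for $R(T)$ proves the theorem. ∎

### C. The Mixed Adversarial and Stochastic Regime

We show that LIFT is unlikely to return once its budget reaches the order of the claimed bound. The first lemma relates the trace to the cycle rank.

**Lemma 4.** Let $S$ be a nonempty union of paths with cycle rank $r$. For $M\in\mathcal M$ and $x=\operatorname{diag}M$,

$$\operatorname{tr}M^{1/2}\le\sqrt{k(r+1)}+\sqrt n\sum_{e\notin S}\sqrt{x_e}.$$

*Proof.* Merge the source and the destination. Then $V$ is the cycle space of the merged graph, and $S$ has cycle rank $r+1$ in it. Extend a spanning tree of $S$ to a spanning tree $\mathcal T$ of the merged graph.

For $e\notin\mathcal T$, let $\chi_e\in\{0,\pm1\}^n$ be its fundamental cycle, oriented along $e$. Every $w\in V$ equals $\sum_{e\notin\mathcal T}w_e\chi_e$. The columns of $M^{1/2}$ lie in $V$, so

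$$M^{1/2}=\sum_{e\notin\mathcal T}\chi_eb_e^\top ,$$

where $b_e^\top$ is row $e$ of $M^{1/2}$ and $\|b_e\|_2=\sqrt{x_e}$.

Let $\Pi$ be the orthogonal projection onto the span of the $r+1$ vectors $\chi_e$ with $e\in S\setminus\mathcal T$. Then

$$\operatorname{tr}M^{1/2}=\operatorname{tr}(\Pi M^{1/2})+\sum_{e\notin S\cup\mathcal T}b_e^\top(I-\Pi)\chi_e .$$

The first term is at most $\|\Pi\|_F\|M^{1/2}\|_F\le\sqrt{(r+1)k}$. Each remaining term is at most $\sqrt{nx_e}$. ∎

**Lemma 5.** There is a universal constant $\kappa\ge1$ with the following property. In the mixed regime, let $\Delta\in(0,1]$, $r=r(\Delta)$ and $Q=k^2n^3/\Delta^2$. Suppose that

$$B\ge B^*:=\kappa\big(\sqrt{k(a+r)T}+Q\big).$$

Consider a run of LIFT($B$) that starts by slot $T$. Given the history at its start, the probability that it returns before slot $T$ has been used is at most $1/4$.

*Proof.* Since $B^2/k\ge T$, such a return can occur only in Step 3. We stop all processes when the run returns or slot $T$ has been used. Put

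$$L=1+2\ln B,\qquad \eta=\frac{kn^{5/2}L^2}{\Delta B}.$$

Then $\sum_{t\le T}1/t\le L$. Since $kn^{5/2}/\Delta\le Q^{5/6}\le(B/\kappa)^{5/6}$ and $L\le24B^{1/12}$, we have $\eta\le576\kappa^{-5/6}$.

*Step 1: few links are flagged.* For $e\notin A$, let $\delta_{t,e}=\mu_e-m_{t,e}$. Consider a pair of benign links $e,f$. By (1), the increment of $Z_{ef}$ has mean $\beta_{t,ef}\delta_{t,e}\delta_{t,f}$ given $\mathcal F_{t-1}$ and $X_t$. Thus $Z_{ef}$ is the sum of these drift terms and a martingale.

By (3) and Cauchy–Schwarz, the conditional variances of the martingale increments, summed over all benign pairs, are at most

$$\frac8{\lambda_t^2}\,\mathbb E\Big[\Big(\sum_eX_{t,e}q_{t,e}^{-1/2}\Big)^2\,\Big|\,\mathcal F_{t-1}\Big]\le\frac{8kn}t .$$

By Doob's inequality and a union bound, the probability that one of these martingales ever exceeds $\theta/2$ is at most $32knL/\theta^2\le32\eta^2$.

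Again by (3) and Cauchy–Schwarz, the absolute values of all drift terms of all benign pairs sum to at most

$$\frac1{\sqrt{kn}}\sum_t\Big(\sum_{e\notin A}X_{t,e}|\delta_{t,e}|\Big)^2\le\sqrt{\frac kn}\sum_{e\notin A}\sum_tX_{t,e}\delta_{t,e}^2 .$$

For $i\ge1$, at the $(i+1)$-st observation of $e$, the quantity $-i\delta_{t,e}$ is the sum of the first $i$ centered observations. This sum is a stopped martingale with second moment at most $i/4$. Hence

$$\mathbb E\sum_tX_{t,e}\delta_{t,e}^2\le1+\sum_{i\le T}\frac1{4i}\le2L .$$

By Markov's inequality, the total drift exceeds $\theta/2$ with probability at most $4\sqrt{kn}\,L/\theta\le4\eta$.

For large $\kappa$, we conclude that with probability at least $7/8$ no benign pair ever has $Z_{ef}>\theta$. On this event, every pair flagged in Step 7 of LIFT contains an attacked link. The flagged pairs are disjoint, so

$$|W_t|\le2a\quad\text{for all }t. \tag{5}$$

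*Step 2: the estimates concentrate.* The martingale $Y_t=\sum_{s\le t}(\hat\ell_s-\bar\ell_s)$ has increments with conditional mean squared norm at most $\sum_e1/q_{t,e}\le n^2B$. Put $t_0=256kn^2B/\Delta^2$.

For $i\ge0$, Doob's inequality gives

$$\Pr\Big[\max_{t<2^{i+1}t_0}\|Y_t\|_2>\frac{2^it_0\Delta}{\sqrt{8k}}\Big]\le\frac{2^{i+1}t_0n^2B\cdot8k}{4^it_0^2\Delta^2}=\frac{2^{-i}}{16}.$$

So with probability at least $7/8$,

$$\|Y_{t-1}\|_2\le t\Delta/\sqrt{8k}\quad\text{for all }t\ge t_0. \tag{6}$$

From now on assume (5) and (6).

*Step 3: the flow concentrates on a subgraph of small cycle rank.* Fix $t\ge t_0$. The running average $v=t^{-1}\sum_{s\le t}\bar\ell_s$ lies in $\mathcal U$. The linear part of the objective of LIFT is given by

$$y=\hat L_{t-1}+m_t=tv+Y_{t-1}+(m_t-\bar\ell_t).$$

Let $\hat u$ be a shortest path for $y$, and let $u$ be a shortest path for $v$. Two paths differ in at most $2k$ links. By (6), every path $x$ with $g_v(x)\ge\Delta$ therefore satisfies

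$$\langle x-\hat u,y\rangle\ge\langle x-u,y\rangle\ge t\Delta-t\Delta/2-2k\ge t\Delta/4 .$$

Every other path satisfies $\langle x-\hat u,y\rangle\ge0$.

Write $x_t$ as a mixture of paths, and let $p$ be the mass of those with $g_v(x)\ge\Delta$. Comparing $M_t$ with $\hat u\hat u^\top$ and using (2),

$$\frac{pt\Delta}4\le\langle x_t-\hat u,y\rangle\le\psi_t(\hat u\hat u^\top)-\psi_t(M_t)\le B+4\lambda_t\sqrt{kn}\le13B\sqrt n .$$

The last inequality uses $\lambda_t^2\le B^2/k+8kn^2B\le9B^2/k$.

With $S=S(v,\Delta)$, we have $\sum_{e\notin S}x_{t,e}\le kp$. Lemma 4 and Cauchy–Schwarz now give

$$\operatorname{tr}M_t^{1/2}\le\sqrt{k(r+1)}+n\sqrt{kp}\le\sqrt{k(r+1)}+\frac{8B\sqrt\eta}{L\sqrt t}. \tag{7}$$

The subgraph $S$ may change with $t$. Only its cycle rank enters (7).

*Step 4: the budget is not exhausted.* Bound the trace by (2) for $t<t_0$ and by (7) for $t\ge t_0$. By (5), $\sum_{e\in W_t}\sqrt{x_{t,e}}\le\sqrt{2ak}$, and at most $2a$ links are ever newly flagged. Since $\lambda_t\ge\sqrt t$, all charges computed up to slot $T$ sum to at most

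$$2\sqrt{knt_0}+2\sqrt{k(r+1)T}+8B\sqrt\eta+2\sqrt{2akT}+\frac{2ak(T+8kn^2B)}B .$$

The first term equals $32\sqrt{QB}$, and the last is at most $2akT/B+16Q$. Since $B\ge B^*$ and $a\ge1$, the sum is at most

$$B\Big(\frac{32}{\sqrt\kappa}+\frac2\kappa+8\sqrt\eta+\frac3\kappa+\frac2{\kappa^2}+\frac{16}\kappa\Big).$$

This is less than $B$ for a large universal $\kappa$. So the run does not return in Step 3 on the event that (5) and (6) hold, which has probability at least $3/4$. ∎

*Proof of Theorem 3.* Let $j_0$ be the first epoch with $B_{j_0}\ge B^*$. Since $B_1\le B^*$, we have $B_{j_0}\le2B^*$.

Every epoch $j\ge j_0$ has $B_j\ge k^2n^3$, so it cannot end without a call to LIFT. Lemma 5 gives $\Pr[J\ge j_0+i]\le4^{-i}$ for all $i\ge0$. Therefore

$$\mathbb EB_J\le B_{j_0}\sum_{i\ge0}2^i4^{-i}\le4B^* .$$

By (4), $R(T)\le256B^*$. ∎

### D. The Number of Ties and the Lower Bound

*Proof of Theorem 4.* For a weight vector $v$, let $\pi(w)$ be the distance from node $w$ to the destination. Define the reduced cost

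$$\rho_e=v_e+\pi(\operatorname{head}e)-\pi(\operatorname{tail}e)\ge0 .$$

The gap of a path is the sum of its reduced costs. Hence $\rho_e<\Delta$ for every $e\in S(v,\Delta)$.

(a) Suppose that $v\in\mathcal U$ and that $S(v,\Delta)$ has cycle rank greater than $a$. Deleting the attacked links leaves a cycle of benign links. The potentials $\pi$ cancel around this cycle, so its signed mean equals its signed sum of reduced costs. The latter has absolute value less than $n\Delta\le\gamma$, a contradiction. Finally, $\gamma=0$ only on a finite union of hyperplanes.

(b) First fix $A$ and the coordinates of $v$ on $A$. Reveal the remaining coordinates node by node in reverse topological order, and at each node one outgoing link at a time. Call $v_e+\pi(\operatorname{head}e)$ the *value* of $e$. When $e$ is reached, $\pi(\operatorname{head}e)$ and the values of the earlier outgoing links of its tail are known.

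Call a benign link *close* if there are such earlier links and its value is within $2\Delta$ of the smallest of their values. Given everything revealed before it, a link is close with probability at most $4\phi\Delta$. So at least $2a$ links are close with probability at most $(4n\phi\Delta)^{2a}$.

The cycle rank of $S=S(v,2\Delta)$ is the sum of $\operatorname{outdeg}_S(w)-1$ over its nodes $w$ other than the destination. At such a node, all outgoing links have value at least $\pi(w)$, and those in $S$ have value less than $\pi(w)+2\Delta$. So each outgoing link in $S$, except the first, is either attacked or close. A cycle rank of at least $3a$ therefore requires at least $2a$ close links.

Now take any $v\in\mathcal U$, and round its attacked coordinates down to multiples of $\Delta/a$ to obtain $v'$. Every gap changes by at most $\|v-v'\|_1\le\Delta$, so $S(v,\Delta)\subseteq S(v',2\Delta)$. There are at most $(2a/\Delta)^a$ rounded vectors and at most $(3n/a)^a$ sets $A$ of size $a$. The total failure probability is at most

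$$\sum_{a\ge1}\Big(\frac{3n}a\cdot\frac{2a}\Delta\cdot16n^2\phi^2\Delta^2\Big)^a\le\sum_{a\ge1}(\epsilon/2)^a\le\epsilon .\qquad∎$$

*Proof of Theorem 5.* Give the first link of every path weight $1$, and let $A$ consist of $a$ of these links. The whole network has cycle rank $a$, so $r(1)\le a$.

Under $P_0$, all other links are independent Bernoulli$(1/2)$. Under $P_i$, for $1\le i\le a+1$, the other $k-1$ links of path $i$ instead have mean $1/2-\epsilon$, where

$$\epsilon^2=\frac{a+1}{32(k-1)T}\le\frac1{32}.$$

Let $T_i$ count the uses of path $i$, and choose $i$ with $\mathbb E_0T_i\le T/(a+1)\le T/2$. We have $\mathrm{kl}(1/2,1/2-\epsilon)\le4\epsilon^2$. By the chain rule, the relative entropy between the laws of the observations under $P_0$ and $P_i$ is at most $4(k-1)\epsilon^2T/(a+1)=1/8$.

Pinsker's inequality gives $\mathbb E_iT_i\le3T/4$. Under $P_i$, therefore,

$$R(T)\ge\frac{(k-1)\epsilon T}4\ge\frac{\sqrt{kaT}}{32}.$$

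For the second claim, let the $k-1$ random links of each path share one Bernoulli variable per slot. The factor $k-1$ then disappears from the relative entropy. Taking $\epsilon^2=(a+1)/(32T)$ gives $R(T)\ge(k-1)\epsilon T/4\ge k\sqrt{aT}/46$. ∎

## VII. Conclusion and Future Works

For generic benign means, the cost of routing with $a$ attacked links has leading order $\sqrt{kaT}$, however large the network is. This order is optimal, and one algorithm attains it together with the standard guarantees in the other three regimes.

Several questions remain. We do not claim that the additive term $k^2n^3/\Delta^2$ is optimal, and it dominates the bound at short horizons. A cheaper update than the matrix optimization in LIFT would be useful in practice. We have also not treated the multi-path probing, delayed feedback and policy regret against memory-bounded attackers that are considered in [1].
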